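\documentclass[10pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newcommand{\calA}{{\mathcal A}}

\begin{document}

\title{Segment Minimization with $K$ Segments Takes Time $2^{\Theta(K^2)}$\\ under the Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In intensity-modulated radiation therapy, an integer matrix must be written as a sum of few segments, that is, matrices with one non-zero value that occupies an interval in each row. We study how the cost of solving this problem exactly depends on the number $K$ of segments and on the largest entry $h\ge 2$. We give an algorithm that runs in time $2^{O(K\cdot\min\{K,\log h\})}$ times a polynomial. Assuming the Exponential Time Hypothesis, we prove that this exponent is optimal up to a constant factor throughout the range $h\ge K^c$, where $c$ is an absolute constant. Under the same hypothesis, time $2^{o(K^2)}$ is impossible even for a single column, and the best dependence on $h$ for any fixed number of columns is $h^{\Theta(\log h)}$, which excludes a pseudo-polynomial algorithm. It also follows, again under this hypothesis, that the known $2^{O(k^2)}$ algorithm for decomposing a flow into $k$ paths has an optimal exponent up to a constant factor.
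\end{abstract}

\section{Introduction}

In intensity-modulated radiation therapy (IMRT), the dose prescribed for one beam is an $m\times n$ \emph{intensity matrix} $T$ of non-negative integers. A multileaf collimator delivers it in steps. During a step, one interval of each row is exposed, and all exposed cells receive the same dose. Moving the leaves between steps takes time, so plans with few steps are preferred.

Formally, a \emph{segment} is a matrix whose non-zero entries all equal one positive integer, its \emph{value}, and are consecutive within each row. A \emph{segmentation} of $T$ is a collection of segments that sum to $T$. We write $OPT$ for the smallest size of a segmentation, $h$ for the largest entry of $T$, and $|T|$ for the length of its binary encoding. Logarithms are to base $2$.

Computing $OPT$ is strongly NP-hard for one row \cite{BHEW} and APX-hard \cite{BCS}. For one column, the problem asks for a smallest multiset of positive integers whose subset sums include all the entries. Collins et al.\ \cite{CKSY} proved this NP-hard, using exponentially large entries. Luan et al.\ \cite{LSY} gave an $O(\log h)$-approximation, and Biedl et al.\ \cite{BDHLSY} improved its constant. Exact algorithms run in time $mn^{O(h)}$ \cite{Kal,BDEFY}, and exact solvers based on constraint programming have also been developed \cite{BBBS,Brand}.

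The experiments in \cite{BDHLSY} show how sensitive exact methods are to precision. The clinical data had to be rounded, because with one more decimal place the optimum could not be computed in reasonable time. NP-hardness does not explain this. It leaves room for an algorithm that is polynomial in $h$ when the field is narrow, and for an algorithm that decides whether $OPT\le K$ in time $2^{O(K)}$ at any precision. To our knowledge, neither possibility had been ruled out.

\subsection*{Our Contributions}

We first show that one can decide whether $OPT\le K$ in time
\[
\min\bigl\{(3h+3)^K,\ 2^{K^2+O(K\log K)}\bigr\}
\]
times a polynomial (Theorem~\ref{thm:alg}). In this bound, each bit of precision costs a factor of about $2^K$ until the entries have about $K$ bits. Further bits affect only the polynomial.

Our main result is that this behaviour is inherent. We assume the Exponential Time Hypothesis (ETH) \cite{IP}, which states that for some $s>0$ no deterministic algorithm decides 3-SAT on $N$ variables in time $O(2^{sN})$.

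We reduce 3-SAT on $N$ variables to a single column with only $O(\sqrt N)$ segments and entries of $O(\sqrt N)$ bits. Under ETH, this excludes running times $2^{o(K^2)}|T|^{O(1)}$ and $h^{o(\log h)}|T|^{O(1)}$ (Theorem~\ref{thm:column}). Both bounds are tight, the second for every fixed number of columns.

We then treat smaller entries, using wider matrices. Let $L(K)$ lie between $c\log K$ and $K$ and satisfy mild regularity conditions. Under ETH, instances with $h\le 2^{L(K)}$ cannot be solved in time $2^{o(K\cdot L(K))}|T|^{O(1)}$ (Theorem~\ref{thm:wide}).

Finally, the single-column bound transfers to minimum flow decomposition. Under ETH, the exponent in the $2^{O(k^2)}$ algorithm of Kloster et al.\ \cite{Klo} is optimal up to a constant factor (Corollary~\ref{cor:flow}).

Several ingredients come from earlier work. Determining unknown weights from linear equations and an integer program is the approach of \cite{Klo}. Encoding constraints in digits is standard for \textsc{Subset Sum}, and lower bounds with a quadratic exponent are known for other problems, for example in \cite{ALSZ}. The passage from one column to flows is due to Grigorjew et al.\ \cite{GJMT}. What is new is a way to store many Boolean variables in the digits of each segment value, to test any clause on them with a few shared segments, and to force every optimal solution into this form.

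\section{Exact Algorithms}\label{sec:alg}

A \emph{palette} is a multiset $W$ of positive integers. It \emph{serves} a row if its elements can be assigned intervals of columns, possibly empty, so that the elements covering each column sum to the entry in that column. Different rows choose their intervals independently, which gives the following.

\begin{observation}\label{obs:palette}
$OPT\le K$ if and only if some palette of size at most $K$ serves every row of $T$.
\end{observation}

In this section we write a palette as a vector $w\in\{0,\dots,h\}^K$ and ignore its zeros.

\begin{lemma}\label{lem:row}
With $O(3^KKn)$ arithmetic operations, one can decide whether $w$ serves a given row, and find the intervals if it does.
\end{lemma}
\begin{proof}
Form a directed graph with nodes $(j,\sigma)$, where $0\le j\le n$ and $\sigma$ marks each of the $K$ elements as waiting, open or closed. For fixed $j$, an arc changes one mark from waiting to open, or from open to closed. There is an arc from $(j-1,\sigma)$ to $(j,\sigma)$ if the open elements sum to the $j$th entry. The row is served exactly when a node with $j=n$ is reachable from the node with $j=0$ and all elements waiting. A path to such a node describes the intervals.
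\end{proof}

\begin{theorem}\label{thm:alg}
Given $T$ and $K$, one can find a segmentation of size at most $K$, or conclude that none exists, in time
\[
\min\bigl\{(3h+3)^K,\ 2^{K^2+O(K\log K)}\bigr\}\cdot(|T|+K)^{O(1)}.
\]
\end{theorem}
\begin{proof}
For the first bound, apply Lemma~\ref{lem:row} to all $(h+1)^K$ vectors.

For the second bound, note that $K$ intervals have $2K$ ends. A row served by $K$ elements therefore has at most $2K$ distinct entries, counting zero, and we reject if some row has more.

We now build a search tree. Each node holds equations of the form $\sum_{i\in S}w_i=y$ whose left-hand sides are linearly independent, and the root holds none. At a node we look for a vector $w\in\{0,\dots,h\}^K$ satisfying its equations. This is an integer program in $K$ variables, which can be solved in time $K^{O(K)}$ times a polynomial \cite{Kan}. If there is no solution, the node is a leaf. If $w$ serves all rows, we are done. Otherwise we pick a row that $w$ does not serve. For each entry $y$ of that row and each $S\subseteq\{1,\dots,K\}$, we create a child with the additional equation $\sum_{i\in S}w_i=y$, provided that independence is preserved.

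Suppose that $w^*$ serves all rows and satisfies the equations of the node. The intervals that $w^*$ uses in the chosen row give one equation per column. The vector $w$ violates one of these, since otherwise the same intervals would work for $w$. Both vectors satisfy the equations of the node, so the left-hand side of the violated equation is independent of theirs. Hence $w^*$ satisfies the equations of some child.

The tree has depth at most $K$, so the search succeeds whenever $w^*$ exists. Each node has at most $2K\cdot2^K$ children, which gives the bound.
\end{proof}

Splitting $T$ into its binary digits, as in \cite{LSY}, shows that $OPT\le\lceil n/2\rceil(1+\log h)$. For fixed $n$, Theorem~\ref{thm:alg} therefore computes $OPT$ in time $h^{O(\log h)}|T|^{O(1)}$.

\section{Lower Bounds}\label{sec:lower}

We first describe how a palette stores a truth assignment. We then give two ways of forcing a palette to be of this kind.

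\subsection{Storing an assignment}\label{sec:store}

Take a 3-CNF formula with $N$ variables and no empty clause. Replace each variable $x$ by copies $x^1,x^2,x^3$, and add the clauses $\neg x^1\vee x^2$, $\neg x^2\vee x^3$ and $\neg x^3\vee x^1$. In each original clause, use copy $r$ in the $r$th literal. The resulting formula $\varphi$ is satisfiable exactly when the original one is. Its variables form three \emph{classes} of size $N$, and each clause has at most one variable from each class.

Fix an integer $q\ge1$. There are $3q$ \emph{positions}, and class $r$ owns the set $C_r=\{(r-1)q+1,\dots,rq\}$. Put
\[
u_c=q\cdot1000^c\quad(1\le c\le3q),\qquad U=u_{3q},\qquad P_r=\sum_{c\in C_r}u_c .
\]
Then $P_1+P_2+P_3<2U$. We call the $9q$ numbers
\[
u_c,\qquad 3u_c,\qquad 4u_c+1\qquad(1\le c\le 3q)
\]
the \emph{tools}. Each is at most $5U$, and their total is at most $18U$.

\begin{observation}\label{obs:digits}
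An integer can be written in at most one way as $b+\sum_c a_cu_c$ with integers $0\le b<1000q$ and $0\le a_c<1000$.
\end{observation}

Divide each class into \emph{words} of $q$ variables, adding unused variables as needed. Match the variables of a word of class $r$ with the positions in $C_r$. Each word $i$ will receive two large integers $\lambda_i$ and $\bar\lambda_i$, its \emph{labels}, which do not depend on any assignment.

Given an assignment, let $X_i$ be the sum of $u_c$ over the positions of the false variables of word $i$. The two \emph{word values} of a word $i$ of class $r$ are
\[
f_i=\lambda_i+X_i,\qquad \bar f_i=\bar\lambda_i+P_r-X_i .
\]
A literal on a variable of word $i$ \emph{names} $f_i$ and $\lambda_i$ if it is positive, and $\bar f_i$ and $\bar\lambda_i$ if it is negative. The \emph{clause number} of a clause $\kappa$ is
\[
y(\kappa)=1+\sum_{\text{literals of }\kappa}(\lambda+P_r+3u_c),
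\]
where $\lambda$, $r$ and $c$ are the named label, the class and the position of the literal. This number does not depend on the assignment. It exceeds the sum of the named labels by at most $12U$.

\begin{lemma}\label{lem:clause}
An assignment satisfies $\kappa$ if and only if $y(\kappa)$, minus the word values named in $\kappa$, is a sum of distinct tools.
\end{lemma}
\begin{proof}
The literals of $\kappa$ lie in different classes, so the difference equals $1+\sum_ca_cu_c$ with the following digits. At the position of a true literal $a_c=4$, at the position of a false literal $a_c=3$, and elsewhere $a_c\in\{0,1\}$.

If some literal is true, use the tool $4u_c+1$ at its position. Every other digit is $0$, $1$, $3$ or $4$, and can be made from $u_c$ and $3u_c$.

Conversely, suppose that the difference is a sum of distinct tools. By Observation~\ref{obs:digits}, exactly one tool of the form $4u_c+1$ is used, and $a_c\ge4$ at its position. So some literal is true.
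\end{proof}

\subsection{A single column}\label{sec:column}

Let $q=\lceil\sqrt N\rceil$ and use $q$ words per class. Number the words $1,\dots,3q$, and set
\[
t_i=1000^i\,qU,\qquad \lambda_i=t_i,\qquad \bar\lambda_i=2t_i .
\]
The \emph{intended palette} of an assignment consists of the tools and the word values. It has $K=15q$ elements, which we group into $6q$ \emph{blocks}.
\begin{itemize}
\item Block $c\le3q$ is $\{u_c,3u_c,4u_c+1\}$. It has scale $e_c=u_c$ and size $k_c=3$.
\item Block $3q+i$ is $\{f_i,\bar f_i\}$. It has scale $e_{3q+i}=t_i$ and size $k_{3q+i}=2$.
\end{itemize}
Each scale is at least $1000$ times the previous one. Since $f_i+\bar f_i=3t_i+P_r$, the sum of a block does not depend on the assignment. Let $\Lambda_\ell$ be the total of the blocks before block $\ell$. Block $j$ sums to at most $9e_j$, so $\Lambda_\ell<e_\ell/100$.

The column $T$ has the following entries.
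\begin{enumerate}
\item For each block $c\le3q$ and each of its seven non-empty subset sums $s$, the entries $s$ and $s+\Lambda_c$.
\item For each word $i$ of class $r$, with $\ell=3q+i$, the entries
\[
t_i+P_r,\quad t_i+\Lambda_\ell,\quad 2t_i+P_r,\quad 3t_i+P_r,\quad 3t_i+P_r+\Lambda_\ell .
\]
\item All clause numbers.
\end{enumerate}
A palette serves these rows exactly when every entry is one of its subset sums.

The intended palette of a satisfying assignment does so. This is clear for the first kind of entry, and follows from Lemma~\ref{lem:clause} for the third. For the second kind, note that $X_i$ and $P_r-X_i$ are sums of distinct tools, and that $\Lambda_\ell-X_i$ is a subset sum of the earlier blocks.

Every entry of the first two kinds that belongs to block $\ell$ lies in an interval $[ke_\ell,(k+\frac1{50})e_\ell]$ for an integer $k$, its \emph{leading digit}. The leading digits are $1,3,4,5,7,8$ for a block of tools, and $1,2,3$ for a word. Define \emph{window} $\ell$ as the interval $(9e_{\ell-1},9e_\ell]$, where $e_0=0$. The entries of block $\ell$ are too small to use any element above window $\ell$.

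For the next two lemmas, let $W$ be a palette of size at most $K$ that serves $T$.

\begin{lemma}\label{lem:count}
$W$ has exactly $k_\ell$ elements in window $\ell$ for every $\ell$, and no other elements.
\end{lemma}
\begin{proof}
Let $n_\ell$ be the number of elements in window $\ell$. Put $x_\ell=\max\{n_\ell-k_\ell,0\}$ and $x=\sum_\ell x_\ell$. Call $\ell$ \emph{safe} if the elements in earlier windows sum to less than $e_\ell/2$.

Suppose that $\ell$ is safe. For an entry of block $\ell$ with leading digit $k$, the elements used from window $\ell$ have a sum in $((k-\frac12)e_\ell,(k+\frac1{50})e_\ell]$. These intervals are disjoint and do not contain zero. Six different positive subset sums need at least three elements, and three need at least two. Hence $n_\ell\ge k_\ell$.

In general, the elements in earlier windows sum to at most
\[
\sum_{j<\ell}9e_j(3+x_j)\le e_\ell\Bigl(\frac{27}{999}+9\sum_{j<\ell}x_j1000^{j-\ell}\Bigr).
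\]
An unsafe $\ell$ therefore satisfies $\sum_{j<\ell}x_j1000^{j-\ell}>1/20$. The total of these sums over all $\ell$ is at most $x/999$, so at most $20x/999$ windows are unsafe. Each of them falls short by at most three elements. Thus
\[
K\ge|W|\ge\sum_\ell n_\ell\ge K+x-\frac{60x}{999}.
\]
It follows that $x=0$ and that all windows are safe, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:shape}
$W$ is the intended palette of some assignment.
\end{lemma}
\begin{proof}
We use induction on $\ell$. Suppose that the earlier windows have the intended form, so that their total is $\Lambda=\Lambda_\ell$. For each entry $y$ of block $\ell$, the elements used from window $\ell$ have a sum in $[y-\Lambda,y]$. We say that this sum \emph{supplies} $y$. It is positive, and entries with different leading digits are supplied by different sums. If one sum supplies both $s$ and $s+\Lambda$, then it equals $s$.

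Consider first a block of tools, and write $u=u_\ell$. The entries $4u$ and $4u+1+\Lambda$ differ by more than $\Lambda$, so leading digit $4$ needs two different sums. The other five leading digits need one each. The three elements of the window have only seven non-empty subsets. Their seven sums are therefore distinct, and each leading digit other than $4$ is supplied by a single sum. In particular, the two smallest sums are $u$ and $3u$, and the largest is $8u+1$. The two smallest sums are the two smallest elements, and the largest is the total. So the window contains $u$, $3u$ and $4u+1$.

Now consider a word $i$ of class $r$. The two elements of the window have three non-empty subsets, one for each leading digit. Their total supplies both entries with leading digit $3$, so it equals $3t_i+P_r$. The smaller element $f$ supplies both $t_i+P_r$ and $t_i+\Lambda$.

Hence $D=t_i+P_r-f$ and $t_i+\Lambda-f$ are subset sums of the earlier windows. Taking the complement of the latter subset shows that $D'=f-t_i$ is one too. We have $D+D'=P_r<t_1$, so both subsets contain only tools. By Observation~\ref{obs:digits}, together they contain each $u_c$ with $c\in C_r$ exactly once, and nothing else.

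Thus $f=t_i+X_i$, where $X_i$ is a sum of distinct $u_c$ with $c\in C_r$, and the other element is $2t_i+P_r-X_i$. These are the word values of an assignment to word $i$.
\end{proof}

\begin{theorem}\label{thm:column}
There is a polynomial-time reduction from 3-SAT on $N$ variables to deciding whether a single column has $OPT\le K$, with $K=15\lceil\sqrt N\rceil$ and $h=2^{O(\sqrt N)}$. Consequently, assuming ETH, the single-column problem has no algorithm with running time $2^{o(K^2)}|T|^{O(1)}$ or $h^{o(\log h)}|T|^{O(1)}$.
\end{theorem}
\begin{proof}
We have seen that $OPT\le K$ if $\varphi$ is satisfiable. Conversely, if $OPT\le K$, then by Lemma~\ref{lem:shape} the intended palette of some assignment serves $T$.

Every subset sum of this palette has the form $\sum_ia_it_i+z$. Here $a_i\in\{0,1,2,3\}$ records which of $f_i$ and $\bar f_i$ are used, and $0\le z\le 2qU+18U<t_1$. A clause number has the same form, with $z\le 12U$, and such an expression is unique. A subset that sums to $y(\kappa)$ must therefore consist of exactly the word values named in $\kappa$, together with some tools. By Lemma~\ref{lem:clause}, the assignment satisfies every clause.

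Finally, $h\le9t_{3q}=9q^2\cdot1000^{6q}$. Either of the two running times would decide 3-SAT in time $2^{o(N)}$.
\end{proof}

\subsection{Smaller entries}\label{sec:wide}

When $\log h$ is much smaller than $K$, there are too few scales to give each word its own. We place many words at each scale and force them with wide rows.

We \emph{list} positive integers $y_1,\dots,y_k$ by forming the row $(y_1,0,y_2,0,\dots,y_k)$, padded with zeros. No interval can cover a zero. A palette therefore serves this row exactly when it has disjoint sub-multisets with sums $y_1,\dots,y_k$.

\begin{observation}\label{obs:exchange}
If $W$ serves the list $y_1,\dots,y_k$ and contains an element equal to $y_1$, then $W$ without that element serves the list $y_2,\dots,y_k$.
\end{observation}

Indeed, if that element is used for another number, we can exchange it with the elements used for $y_1$.

Let $q$, $G$ and $K$ be positive integers with $q^2G\ge N$ and $K\ge18qG$. There are $3q$ \emph{levels}, and level $j$ belongs to class $r$ if $j\in C_r$. Each level holds $G$ words, so each class has room for $q^2G$ variables.

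Let $\calA$ be the multiset containing $2G$ copies of each $u_c$, one copy of every other tool, and enough copies of $1$ to make $|\calA|=K-6qG$. Put
\[
B=30K^2U,\qquad Z=2GK+1,\qquad \delta=Z^7B,\qquad v_j=4^jZ^8B .
\]
For $1\le g\le G$, the $g$th word at a level $j$ of class $r$ has the labels
\[
\lambda=v_j+(G+g)Z^{2r-1}B,\qquad \bar\lambda=v_j+(G+g)Z^{2r}B .
\]
We call the exponent of $Z$ in the second term the \emph{type} of the label. The two \emph{single numbers} of this word are $\lambda+P_r$ and $\bar\lambda+P_r$. Its \emph{pair number} is $\lambda+\bar\lambda+P_r$. Single numbers at level $j$ lie in $[v_j,v_j+\delta]$, and pair numbers lie in $[2v_j,2v_j+2\delta]$. We also have $5U\le\delta$ and $K\delta<v_1/8$.

The rows of $T$ are the following lists.
\begin{enumerate}
\item[(R0)] All of $\calA$.
\item[(R1)] For each level $j$: the $2G$ single numbers at level $j$, and the pair numbers at all earlier levels.
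\item[(R2)] For each single number of class $r$: that number, and all of $\calA$ except one copy of each $u_c$ with $c\in C_r$.
\item[(R3)] For each pair number: that number, and all of $\calA$.
\item[(R4)] For each clause: its clause number, and all of $\calA$ except one copy of each tool.
\end{enumerate}
Given a satisfying assignment, $\calA$ and the $6qG$ word values form a palette of size $K$ that serves all rows. In (R1), each single number needs its word value and at most one copy of each $u_c$. Rows (R4) are served by Lemma~\ref{lem:clause}, and the other rows are immediate.

\begin{lemma}\label{lem:labels}
Let $\Gamma$ consist of one label, of the two labels of a word, or of the labels named in a clause. No other set of labels has the same sum as $\Gamma$.
\end{lemma}
\begin{proof}
Let $\Gamma'$ have the same sum. Divide both sums by $B$ and write them in base $Z$. There are at most $K$ labels, and each contributes at most $2G$ to the digit of its type, so these digits have no carries.

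The set $\Gamma$ has at most one label of each type, and each label contributes more than $G$. Thus $\Gamma'$ has exactly one label of each type that occurs in $\Gamma$, with the same index $g$, and has no other labels.

The sums of the terms $4^j$ now agree, and each has at most three terms. So the two sets have the same multiset of levels. Either $\Gamma$ lies in one level, or its labels lie in different classes. In both cases the level of each type is determined, and $\Gamma'=\Gamma$.
\end{proof}

\begin{lemma}\label{lem:levels}
Let $W$ be a palette of size at most $K$ that serves (R0) and (R1). Then $W$ consists of $\calA$ and one element $f(\lambda)$ for each label $\lambda$, with $|f(\lambda)-\lambda|\le5KU$.
\end{lemma}
\begin{proof}
Divide $(0,v_{3q}+\delta]$ into consecutive windows, numbered $0,\dots,3q$, with upper ends $5U,\ v_1+\delta,\ \dots,\ v_{3q}+\delta$. Let $n_j$ be the number of elements of $W$ in window $j$. Row (R0) gives $n_0\ge|\calA|$.

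Row (R1) for level $j$ can use only windows $0,\dots,j$. Its numbers sum to at least $2G\sum_{i=1}^jv_i$, while the elements in these windows sum to at most $\sum_{i=1}^jn_iv_i+K\delta$. Therefore
\[
S_j:=\sum_{i=1}^j(n_i-2G)v_i\ge-K\delta>-v_1 .
\]
Since $S_j$ is a multiple of $v_1$, we get $S_j\ge0$. Summation by parts gives
\[
\sum_{j=1}^{3q}(n_j-2G)=\frac{S_{3q}}{v_{3q}}+\sum_{j<3q}S_j\Bigl(\frac1{v_j}-\frac1{v_{j+1}}\Bigr).
\]
The left side is at most zero, because $|W|\le|\calA|+6qG$ and $n_0\ge|\calA|$. Hence all $S_j$ vanish. It follows that $n_j=2G$ for $j\ge1$, that $n_0=|\calA|$, and that $W$ has no other elements. Each number in (R0) now receives exactly one element, so window $0$ contains exactly $\calA$.

Consider again row (R1) for level $j$. The elements in windows $0,\dots,j$ sum to at least $2G\sum_{i=1}^jv_i$. Bounding all but one of them by the upper ends of their windows shows that each element of window $j$ is at least $v_j-K\delta>7v_j/8$.

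The elements of these windows that are unused in this row total at most $K\delta$, so every element of window $j$ is used. Such an element is too large for the pair numbers in the row, which are less than $3v_j/4$. Two of them are too large for a single number. So each single number $\lambda+P_r$ at level $j$ uses exactly one element $f(\lambda)$ of window $j$, and every element of that window arises in this way.

The remainder $\lambda+P_r-f(\lambda)$ is at most $\delta+K\delta<v_1/4$. It is therefore made of elements of $\calA$, whose total is at most $5KU$. The bound on $f(\lambda)-\lambda$ follows.
\end{proof}

\begin{lemma}\label{lem:widered}
The matrix $T$ has $OPT\le K$ if and only if $\varphi$ is satisfiable. It has at most $2K$ columns, satisfies $\log h=O(q+\log K)$, and can be built in time polynomial in $K$ and the size of $\varphi$.
\end{lemma}
\begin{proof}
The bounds follow from the construction, and we have already treated a satisfiable $\varphi$. Suppose that a palette $W$ of size at most $K$ serves all rows. It has the form given by Lemma~\ref{lem:levels}.

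Take a row (R2), (R3) or (R4). By Observation~\ref{obs:exchange}, we may delete the listed members of $\calA$ from both the row and $W$. One number remains. It exceeds the sum of a set $\Gamma$ as in Lemma~\ref{lem:labels} by at most $12U$. It is a sum of undeleted tools and of the elements $f(\lambda)$ for $\lambda$ in some set $\Gamma'$.

The sums of $\Gamma$ and $\Gamma'$ differ by at most $5K^2U+30U<B$, and both are multiples of $B$. They are thus equal, and Lemma~\ref{lem:labels} gives $\Gamma'=\Gamma$.

Rows (R2) now show that $f(\lambda)-\lambda$ is a sum of distinct $u_c$ with $c\in C_r$, where $r$ is the class of $\lambda$. Rows (R3) show that these two sums add up to $P_r$ for the two labels of a word. So the $f(\lambda)$ are the word values of an assignment. By rows (R4) and Lemma~\ref{lem:clause}, this assignment satisfies $\varphi$.
\end{proof}

\begin{theorem}\label{thm:wide}
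Assume ETH. There is an absolute constant $c$ with the following property. Let $L$ be an integer function, computable in time polynomial in $K$, such that
\[
c\log K\le L(K)\le K\qquad\text{and}\qquad L(K+1)\le2L(K)
\]
for all large $K$. Then no algorithm decides whether $OPT\le K$ on all instances with $h\le2^{L(K)}$ in time $2^{o(K\cdot L(K))}|T|^{O(1)}$.
\end{theorem}
\begin{proof}
Choose $c_0\ge18$ so that $\log h\le c_0(q+\log K)$ in Lemma~\ref{lem:widered}, and let $c=2c_0$. For large $K$, put
\[
q=\lfloor L(K)/c\rfloor,\qquad G=\lfloor K/(18q)\rfloor .
\]
Both are positive, $q^2G=\Theta(K\cdot L(K))$, and $\log h\le L(K)$.

Given a formula on $N$ variables, take the least large $K$ for which $q^2G\ge N$. Minimality and the growth condition on $L$ give $K\cdot L(K)=O(N)$. By Lemma~\ref{lem:widered}, the supposed algorithm would decide 3-SAT in time $2^{o(N)}$.
\end{proof}

For example, under ETH the optimal exponent for entries bounded by $K^{c'}$, with $c'>c$ fixed, is $\Theta(K\log K)$.

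\subsection{Flow decomposition}\label{sec:flow}

In minimum flow decomposition, an integer flow in an acyclic network must be written as a sum of at most $k$ source-to-sink paths with positive integer weights. Kloster et al.\ \cite{Klo} solve this in time $2^{O(k^2)}$ times a polynomial. We include the short reduction of \cite{GJMT} for completeness.

\begin{corollary}\label{cor:flow}
Assuming ETH, minimum flow decomposition cannot be solved in time $2^{o(k^2)}$ times a polynomial, or in time $H^{o(\log H)}$ times a polynomial, where $H$ is the flow value. This holds even when the network is a path with every arc doubled.
\end{corollary}
\begin{proof}
Let $y_1,\dots,y_m$ be the column from Theorem~\ref{thm:column}. Put $k=K+1$ and $H=k(h+1)$. Join vertex $i-1$ to vertex $i$ by an upper arc with flow $y_i$ and a lower arc with flow $H-y_i$.

Suppose that a palette of at most $K$ elements, each at most $h$, serves the column. Give each element a path of that weight, which takes the $i$th upper arc exactly when the element is used for $y_i$. One further path along the lower arcs carries the remaining flow.

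Conversely, among at most $k$ paths one has weight greater than $h$, so it uses no upper arc. The weights of the others form a palette of size at most $K$ that serves the column. Since $k$ and $\log H$ are both $O(\sqrt N)$, the result follows.
\end{proof}

\section{Conclusion}

Under ETH, the optimal exponent for exact segment minimization is $\Theta(K\cdot\min\{K,\log h\})$ in the range $h\ge K^c$. A given palette can be tested in time $3^K$ times a polynomial, so the rest of the cost lies in choosing the segment values. This gives a worst-case explanation for the sensitivity to precision reported in \cite{BDHLSY}. Our matrices are artificial, however, and clinical ones may well be easier.

Our reductions only separate $OPT\le K$ from $OPT\ge K+1$. They do not decide whether a constant-factor approximation exists. Does approximating within $1+\varepsilon$, for some fixed $\varepsilon>0$, also require an exponent close to $K^2$? Can the leading term $K^2$ in Theorem~\ref{thm:alg} be reduced by a constant factor?

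\end{document}
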